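# A Short Proof of the Regret Bound for Meta-Learning in Caching Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Narasimha, Kalathil and Shakkottai bound the task averaged regret of a meta-learning policy for bipartite caching in terms of the diameter $D^*$ of a convex set containing the best configurations of the tasks. Their proof, like the meta-learning analysis it follows, treats the choice of initialization as a second online learning problem and invokes a logarithmic regret theorem. We replace this second analysis with one observation: the meta update takes convex combinations, so an initialization that enters the set stays there. The resulting proof is self-contained, bounds the regret of each task separately, and removes the $(1+\log M)/M$ term. We also treat an arbitrary first initialization. In that case the published inequality holds for a suitable step size constant, and we show that it cannot hold for every constant.**

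***Index Terms*— Caching, meta-learning, online convex optimization, task averaged regret.**

## I. Introduction

An edge cache holds a small part of a large library and must be filled before demand is known. Online gradient ascent handles arbitrary demand, but its regret guarantee grows with the distance from its starting point to the best configuration. When requests arrive in similar batches, or *tasks*, earlier batches can be used to shorten this distance.

Narasimha, Kalathil and Shakkottai [1] study a policy of this kind over $M$ tasks of $T$ requests each. It starts task $m$ from a configuration $\Phi_m$. After the task, it moves $\Phi_m$ toward the best configuration in hindsight, $\mathbf y_m^*$, with step size $1/(\kappa m)$. Their main result [1, Theorem 1] bounds the task averaged regret by

$$\bar R(T\times M)\le \frac{(D^*)^2}{\kappa}\,\frac{1+\log M}{M}+B,\qquad B:=D^*\|w\|_\infty\sqrt{Td_{\max}}. \tag{1}$$

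Here $D^*$ is the diameter of a closed convex set $\bar{\mathcal Y}^*$ containing every $\mathbf y_m^*$, $\|w\|_\infty$ is the largest link weight, and $d_{\max}$ is the largest number of caches that a user can reach. The theorem takes $\kappa$ from [1, Lemma 2], which is stated for "some constant" $\kappa>0$ and includes the premise

$$\|\Phi_m-\mathbf y_m^*\|\le D^*. \tag{2}$$

Does the proof of (1) require a regret analysis of the initializations at all? We show that it does not.

### A. Main Results

Theorem 1 proves (1), for the same algorithm and with the same constants, under both readings of "some constant".

- **Every $\kappa>0$, with the premise (2).** Each task has regret at most $B$, so the first term of (1) can be deleted. We also prove (2) when $\Phi_1\in\bar{\mathcal Y}^*$ and $\kappa\ge1$.
- **A suitable $\kappa>0$, without the premise.** There is an explicit $\kappa$, depending on $T$, $D^*$ and the network, for which (1) holds for every $\Phi_1$, every $M$ and every request sequence.

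The distinction is necessary. In [1], the premise (2) is attributed to task similarity, but $\Phi_1$ is arbitrary and so (2) can fail. Section IV shows that (1) is false if both $\kappa$ and $\Phi_1$ are unrestricted, and gives a bound that holds in that generality.

### B. Related Work

Paschos *et al.* [2], [3] formulated bipartite caching as online convex optimization. In [3], the utility is shown to be concave and its supergradients are obtained from strong duality. Our Lemma 1 uses the same multipliers, written explicitly so that one inequality verifies them. The telescoping argument within a task is due to Zinkevich [4].

Task averaged regret and the similarity measure $D^*$ come from Khodak, Balcan and Talwalkar [5]. The shortest earlier proof we know for this meta update is the Euclidean case of [5, Theorem 2.1], which [1] follows. After the within-task estimate, it makes three further steps:

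1. It adds and subtracts the loss of the best fixed initialization.
2. It applies a logarithmic regret theorem for strongly convex losses, such as those of [7], [8].
3. It bounds the variance of the task optima by $(D^*)^2$.

Our proof replaces all three with the definition of a convex set.

The closest idea to ours also appears in [5]. Its authors remark that a different, "strawman" algorithm, which restarts from the previous task's optimum, is within a constant factor of their bound. They also track the location of the initialization when tuning an unknown $D^*$. We show that its location alone suffices to prove (1) for the algorithm of [1]. The longer route remains useful for bounds in terms of the variance of the optima [5], [6], which (1) does not assert.

## II. Problem Formulation

We use the model of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $a_+=\max\{a,0\}$.

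**Network:** There are $N$ files and $J$ caches of capacity $C$. User $i$ reaches a set $\mathcal J_i$ of at most $d_{\max}$ caches, through links of weights $0\le w^{i,j}\le\|w\|_\infty$. Each user also reaches a server, indexed by $0$, which holds every file and has weight $w^{i,0}=0$. Put $G=\|w\|_\infty\sqrt{d_{\max}}$.

**Caching:** The fraction of file $n$ held by cache $j$ is $y^{n,j}$. The configurations form the compact convex set

$$\mathcal Y=\Big\{\mathbf y\in[0,1]^{N\times J}:\ \sum_n y^{n,j}\le C\ \text{ for all } j\Big\},$$

whose diameter is $D$. We use the standard fact that the Euclidean projection $\Pi_{\mathcal Y}$ satisfies $\|\Pi_{\mathcal Y}(\mathbf x)-\mathbf u\|\le\|\mathbf x-\mathbf u\|$ for every $\mathbf x$ and every $\mathbf u\in\mathcal Y$.

**Routing and utility:** Suppose user $i$ requests file $n$. A routing at $\mathbf y$ is a nonnegative vector $(z^j)_{j\in\mathcal J_i\cup\{0\}}$ that sums to $1$ and has $z^j\le y^{n,j}$ for $j\in\mathcal J_i$. The utility $f(\mathbf y)$ is the maximum of $\sum_j w^{i,j}z^j$ over these routings.

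**Tasks and regret:** Let $f_{t,m}$ be the utility function of request $t$ of task $m$, and let $\mathbf y_{t,m}$ be the configuration when that request arrives. Let $\mathbf y_m^*$ maximize $\sum_{t=1}^T f_{t,m}$ over $\mathcal Y$. The regret of task $m$ and the task averaged regret are

$$R_m=\sum_{t=1}^T\big[f_{t,m}(\mathbf y_m^*)-f_{t,m}(\mathbf y_{t,m})\big],\qquad \bar R(T\times M)=\frac1M\sum_{m=1}^M R_m.$$

**Task similarity:** As in [1, Definition 1], every $\mathbf y_m^*$ lies in a closed convex set $\bar{\mathcal Y}^*\subseteq\mathcal Y$ of diameter $D^*$. The requests are otherwise arbitrary.

We take $G>0$ and $D^*>0$. (If $G=0$, all utilities vanish. If $D^*=0$, the step size $\eta$ below is zero, and a task satisfying (2) has zero regret.)

## III. The Regret Bound for a Bipartite Caching Network

The policy serves a request $(i,n)$ greedily. It draws on the sources in decreasing order of weight, with the server last, until the file is complete. Let $\lambda\ge0$ be the weight of the source at which it stops. The ascent direction $\mathbf g$ has entries

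$$g^{n,j}=(w^{i,j}-\lambda)_+\quad\text{for } j\in\mathcal J_i, \tag{3}$$

and is zero elsewhere. This is the direction in [1, (8)], whose two cases correspond to stopping at the server and stopping at a cache.

**Algorithm 1** (from [1]). Fix $\Phi_1\in\mathcal Y$ and $\kappa>0$. Set $\eta=D^*/(G\sqrt T)$ and $\alpha_m=1/(\kappa m)$. For $m=1,\dots,M$:

1. Set $\mathbf y_{1,m}=\Phi_m$.
2. For $t=1,\dots,T$, compute $\mathbf g_{t,m}$ at $\mathbf y_{t,m}$ by (3), and set $\mathbf y_{t+1,m}=\Pi_{\mathcal Y}(\mathbf y_{t,m}+\eta\,\mathbf g_{t,m})$.
3. Compute $\mathbf y_m^*$, and set $\Phi_{m+1}=\Pi_{\mathcal Y}\big((1-\alpha_m)\Phi_m+\alpha_m\mathbf y_m^*\big)$.

The listing in [1] prints $\arg\min$ for $\mathbf y_m^*$. We use the maximizer, as [1, Definition 2] requires.

The following lemma is all we need to know about caching.

**Lemma 1:** The direction (3) computed at $\mathbf y$ satisfies $\|\mathbf g\|\le G$, and $f(\mathbf u)-f(\mathbf y)\le\langle\mathbf g,\mathbf u-\mathbf y\rangle$ for every $\mathbf u\in\mathcal Y$.

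*Proof:* At most $d_{\max}$ entries of $\mathbf g$ are nonzero, and each lies in $[0,\|w\|_\infty]$. Hence $\|\mathbf g\|\le G$. Every routing $z$ at $\mathbf u$ satisfies

$$\sum_j w^{i,j}z^j=\lambda+\sum_{j\in\mathcal J_i\cup\{0\}}(w^{i,j}-\lambda)z^j\le\lambda+\langle\mathbf g,\mathbf u\rangle .$$

For $\mathbf u=\mathbf y$ the greedy routing gives equality, because sources of weight above $\lambda$ send all they hold and sources of weight below $\lambda$ send nothing. Thus $f(\mathbf u)\le\lambda+\langle\mathbf g,\mathbf u\rangle$ and $f(\mathbf y)=\lambda+\langle\mathbf g,\mathbf y\rangle$. Subtracting proves the claim. ∎

Note that $B=(D^*)^2/\eta$, and put $E=\big(D^2-(D^*)^2\big)/(2\eta)$.

**Theorem 1:** Algorithm 1 has the following guarantees.

**(a)** For every $\kappa>0$, each task that satisfies (2) has $R_m\le B$. If all tasks satisfy (2), then

$$\bar R(T\times M)\le D^*\|w\|_\infty\sqrt{Td_{\max}},$$

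and in particular (1) holds.

**(b)** If $\Phi_1\in\bar{\mathcal Y}^*$ and $\kappa\ge1$, then all tasks satisfy (2).

**(c)** If $\Phi_1\in\mathcal Y$ is arbitrary and $\kappa=1/k$ for a positive integer $k$, then all tasks $m>k$ satisfy (2), and

$$\bar R(T\times M)\le B+\frac{\min\{k,M\}}{M}\,E. \tag{4}$$

If $k$ is chosen with $1+\log k\ge E/(D^*)^2$, then (1) holds for every $M$.

*Proof:* (a) The projection inequality and Lemma 1 give

$$\begin{aligned}
\|\mathbf y_{t+1,m}-\mathbf y_m^*\|^2&\le\|\mathbf y_{t,m}+\eta\,\mathbf g_{t,m}-\mathbf y_m^*\|^2\\
&\le\|\mathbf y_{t,m}-\mathbf y_m^*\|^2-2\eta\big[f_{t,m}(\mathbf y_m^*)-f_{t,m}(\mathbf y_{t,m})\big]+\eta^2G^2 .
\end{aligned}$$

Summing over $t$ and using $T\eta^2G^2=(D^*)^2$, we obtain

$$R_m\le\frac{\|\Phi_m-\mathbf y_m^*\|^2+(D^*)^2}{2\eta}. \tag{5}$$

The right side is at most $B$ under (2), and it is always at most $B+E$.

(b) Suppose $\Phi_m\in\bar{\mathcal Y}^*$ and $\alpha_m\le1$. By convexity, $(1-\alpha_m)\Phi_m+\alpha_m\mathbf y_m^*$ lies in $\bar{\mathcal Y}^*$. The projection fixes this point, so $\Phi_{m+1}\in\bar{\mathcal Y}^*$. By induction every $\Phi_m$ lies in $\bar{\mathcal Y}^*$. This set contains $\mathbf y_m^*$ and has diameter $D^*$, which gives (2).

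(c) Here $\alpha_k=1$, so $\Phi_{k+1}=\mathbf y_k^*\in\bar{\mathcal Y}^*$, and the induction in (b) runs from task $k+1$. Each earlier task has regret at most $B+E$, which gives (4). For the stated choice of $k$, (4) implies (1) because

$$(1+\log k)\min\{k,M\}\le k(1+\log M).$$

This is immediate for $M\ge k$, and holds for $M<k$ because $(1+\log x)/x$ decreases on $[1,\infty)$. ∎

**Remarks:** The large $k$ in (c) serves only to recover (1) in its published form. The best case of (4) is $\kappa=1$, where each initialization after the first is the mean of the earlier optima. Then, from any $\Phi_1$, every task after the first has regret at most $B$, and $\bar R(T\times M)\le B+E/M$.

The proof in [1] mentions the outer step size $\eta\alpha_m$, whereas its algorithm uses $\alpha_m$. Part (a) does not depend on the outer update, and the proof of (b) works for any step sizes in $[0,1]$.

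## IV. The Role of the First Initialization

This section is not needed for Theorem 1. We first show that no fixed $\kappa$ makes (1) true for all $\Phi_1$ and $T$.

**Proposition 1:** For every $\kappa>0$ and $M\ge1$, there are a network and an initialization $\Phi_1$ such that, for all sufficiently large $T$, some request sequence violates (1).

*Proof:* Take one user and one cache, with weight $1$, capacity $C=8M$ and $N>C$ files. Let $\Phi_1=\mathbf 0$. The first task cycles through files $1,\dots,C$, and every later task cycles through files $2,\dots,C+1$.

For $T\ge C$, the unique optimum of each task is the indicator vector of its files. It earns the maximum utility $1$ on every request, so every $R_m$ is nonnegative. Let $\bar{\mathcal Y}^*$ be the segment joining the two indicator vectors. Then $D^*=\sqrt2$, $\eta=\sqrt{2/T}$ and $B=2/\eta=\sqrt{2T}$.

During the first task at most $C$ coordinates are nonzero, so the projection only truncates coordinates at $1$. A request for a file that has been requested $s$ times before therefore contributes $(1-s\eta)_+$ to the regret. For large $T$ we have $q:=\lfloor T/C\rfloor\ge1/\eta$, and so

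$$R_1\ge C\sum_{s=0}^{q-1}(1-s\eta)_+\ge C\int_0^{1/\eta}(1-s\eta)\,ds=\frac{C}{2\eta}=2MB.$$

Hence $\bar R(T\times M)\ge B+\sqrt{2T}$. The right side of (1) is $B+2(1+\log M)/(\kappa M)$, which is smaller for large $T$. ∎

In particular, the constant $\kappa$ in the last assertion of Theorem 1(c) must depend on $T$. With no restriction on the parameters, the convexity argument still gives a per-task bound that tends to $B$.

**Proposition 2:** Let $\kappa>0$ and $\Phi_1\in\mathcal Y$ be arbitrary, and put $k=\lceil1/\kappa\rceil$. Then every task satisfies

$$R_m\le B+\frac{D^2}{\eta}\Big(\frac km\Big)^{1/\kappa}.$$

*Proof:* Fix $\mathbf u\in\bar{\mathcal Y}^*$, and let $e_m=(\|\Phi_m-\mathbf u\|-D^*)_+\le D$. For $m\ge k$ we have $\alpha_m\le1$, so

$$\|\Phi_{m+1}-\mathbf u\|\le(1-\alpha_m)\|\Phi_m-\mathbf u\|+\alpha_mD^*.$$

Thus $e_{m+1}\le(1-\alpha_m)e_m$. Since $1-\alpha_m\le \exp(-1/(\kappa m))\le(m/(m+1))^{1/\kappa}$, it follows that $e_m\le D(k/m)^{1/\kappa}$ for $m\ge k$. The same bound is trivial for $m<k$. Now take $\mathbf u=\mathbf y_m^*$, and substitute $\|\Phi_m-\mathbf u\|^2\le(D^*)^2+2De_m$ into (5). ∎

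## V. Conclusion

The regret bound of [1] follows from the usual gradient ascent estimate and the convexity of the set containing the task optima. It needs neither a best initialization in hindsight nor a logarithmic regret theorem. Once the initialization is in that set and the outer step sizes are at most one, every task has regret at most $D^*\|w\|_\infty\sqrt{Td_{\max}}$.
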